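\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\HH{\mathbb{H}}
\def\S{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[3]

\begin{document}

\title{Sharp Bounds for the Expected Supremum of Shifted Sinc Kernels with Independent Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the peak of a sum of $n$ consecutive integer shifts of the sinc kernel with independent real coefficients. For arbitrary integrable coefficients we determine the expected peak, up to absolute constant factors, in terms of one-dimensional Laplace transforms. For identically distributed coefficients it is of order $\mu_n+\sum_{k=2}^n\rho_k/(k\log k)$, where $\mu_n$ is the expected largest modulus of $n$ coefficients and $\rho_k$ is the expected range of $k$ of them. If the support of their common law has diameter $d\in(0,\infty)$, the expected peak is asymptotic to $(d/\pi)\log\log n$. For symmetric $\pm1$ coefficients we compute it to within $o(1/\log n)$ and show that the peak has Gumbel fluctuations.
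\end{abstract}

{\bf AMS Classification Numbers:} 60G70, 60E15, 42A61, 94A12

\section{Introduction}

A band-limited signal can be much larger between its samples than at them. We ask how large it becomes when the samples are random. Let $a_1,a_2,\ldots$ be independent real random variables and set
\[
s(t)=\frac{\sin\pi t}{\pi t},\qquad f(t)=\sum_{k=1}^n a_k\,s(t-k),\qquad \S_n=\sup_{t\in\R}|f(t)|.
\]
In communications $\S_n$ is the peak of a single-carrier signal with symbols $a_k$. In sampling theory it is the largest error caused by noise $a_k$ in the samples.

Boche, Farrell, Ledoux and Wiese~\cite{BFLW} showed that $\E\S_n$ is of order $\sqrt{\log n}$ for Gaussian coefficients and of order $\log\log n$ for random signs. \emph{We find the order of $\E\S_n$, with absolute constants, for all independent integrable coefficients.} For identically distributed coefficients the answer takes a simple form, which also gives the leading constant for every non-constant bounded law. For random signs we go on to the limit law of $\S_n$.

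\section{Problem Formulation and Main Results}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\sim$ means that a ratio tends to $1$. The bounded case of the main theorem of~\cite{BFLW} says that if the $a_k$ are symmetric, $|a_k|\le M$ and $\E|a_k|\ge m>0$, then
\begin{equation}\label{old}
c\,m\log\log n\le\E\S_n\le C\,M\log\log n\qquad\text{for large }n.
\end{equation}
We know of no later sharpening of this estimate, but three lines of work are related to it. Expected suprema of general processes with random signs were characterized, up to constant factors, by Bednorz and Lata\l a~\cite{BL}; see~\cite{HWW} for symmetric coefficients with log-concave tails. These characterizations involve an optimization over decompositions of the index set, or over measures on it. Extremes of discrete-time moving averages with unbounded light-tailed noise and summable weights are treated in~\cite{Roo,KL}, whereas the weights here are not summable. Finally, Rice~\cite{Rice} and Iksanov and Wachtel~\cite{IW} obtained precise asymptotics for the distribution of the single series $\sum a_k/k$, which resembles $f$ at one point.

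Since $f(k)=a_k$ for $1\le k\le n$, we always have
\begin{equation}\label{mu}
\E\S_n\ge\mu_n:=\E\max_{k\le n}|a_k|.
\end{equation}
We assume $0<\mu_n<\infty$, the other cases being trivial. Let $b_k$ be $a_k$ clipped to $[-2\mu_n,2\mu_n]$, that is, the point of this interval nearest to $a_k$. Write $\HH=\Z+\frac12$ and define
\begin{align}
K_t(\lambda)&=\sum_{k=1}^n\log\E e^{\lambda s(t-k)b_k},\nonumber\\
U_n&=\inf\Big\{u\ge0:\ \sum_{t\in\HH}\ \sum_{\sigma=\pm1}\ \inf_{\lambda\ge0}e^{K_t(\sigma\lambda)-\lambda u}\le\frac12\Big\}.\label{defU}
\end{align}
Thus $U_n$ is the level obtained by applying Chernoff's bound to the clipped coefficients at each half-integer and summing. It ignores the dependence between different times. Our first theorem shows that little is lost by doing so.

\begin{theorem}\label{general}
Let $n\ge1$ and let $a_1,\ldots,a_n$ be independent with $0<\mu_n<\infty$. Then
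\[
U_n-24\mu_n\le\E\S_n\le U_n+8\mu_n .
\]
In particular, $\frac1{26}(U_n+\mu_n)\le\E\S_n\le8(U_n+\mu_n)$.
\end{theorem}

The coefficients need not be symmetric, centered, bounded or identically distributed. When they are identically distributed, $U_n$ can be evaluated. Put $\rho_k=\E(\max_{j\le k}a_j-\min_{j\le k}a_j)$ and
\[
J_n=\frac1\pi\int_0^{(\log n)/(2\mu_n)}\log\E e^{y(b_1-b_2)}\,\frac{dy}{y^2},\qquad
T_n=\frac1\pi\sum_{k=2}^n\frac{\rho_k}{k\log k}.
\]

\begin{theorem}\label{iid}
Let the $a_k$ be independent and identically distributed with $0<\E|a_1|<\infty$. For all $n\ge3$ we have $|\E\S_n-J_n|\le C\mu_n$ and
\begin{equation}\label{Tbound}
T_n-C\mu_n\log\Big(2+\frac{T_n}{\mu_n}\Big)\le\E\S_n\le T_n+C\mu_n.
\end{equation}
In particular,
\[
c(\mu_n+T_n)\le\E\S_n\le C(\mu_n+T_n),
\]
and $\E\S_n\sim T_n$ whenever $T_n/\mu_n\to\infty$.
\end{theorem}

Both rates of~\cite{BFLW} come from this one formula. For Gaussian coefficients, $\mu_n$ and $T_n$ are of order $\sqrt{\log n}$. If the support of $a_1$ has diameter $d\in(0,\infty)$, then $\rho_k\to d$, and so
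\[
\E\S_n\sim\frac d\pi\log\log n.
\]
Intermediate rates occur as well. If $a_1$ is symmetric and $\P(|a_1|>x)=\exp(1-e^x)$ for $x\ge0$, then $\rho_n\sim2\mu_n\sim2\log\log n$, and $\E\S_n\sim\frac1\pi(\log\log n)^2$.

For random signs we can say much more. Let $\gamma$ be Euler's constant and
\[
\kappa=2\gamma+\log(8/\pi)=2.089\ldots
\]

\begin{theorem}\label{signs}
Let the $a_k$ be independent symmetric $\pm1$ random variables, and put $L=\log n$ and
\[
G_n=L\Big(\frac\pi2\S_n-\log L-\kappa\Big)+\frac12\log\frac{\pi L}2 .
\]
Then $\P(G_n\le z)\to\exp(-e^{-z})$ for every $z\in\R$, and $\E G_n\to\gamma$. Hence
\[
\E\S_n=\frac2\pi\Big(\log L+\kappa+\frac{\gamma-\frac12\log(\pi L/2)}{L}\Big)+o\Big(\frac1L\Big).
\]
\end{theorem}

This also settles the constants in~\eqref{old}. For independent random signs $\epsilon_k$, the quantity $\E\sup_t|\sum_k\epsilon_kx_ks(t-k)|$ is convex in $x$ and even in each $x_k$, hence nondecreasing in each $|x_k|$. Under the assumptions of~\eqref{old}, Jensen's inequality therefore places $\E\S_n$ between $m$ and $M$ times its value for random signs. So~\eqref{old} holds with both constants equal to $2/\pi+o(1)$, and neither can be improved.

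\section{Proof of Main Results}

We begin with a discrete proposition that does not mention the sinc kernel. It says that the union bound is sharp, up to an additive constant, for every Euclidean contraction. It applies equally to normalized Walsh matrices, for example. For a bounded random variable $Y$ write
\[
q_Y(u)=\inf_{\lambda\ge0}\E e^{\lambda(Y-u)}\ \ge\ \P(Y\ge u).
\]

\begin{proposition}\label{discrete}
Let $b=(b_1,\ldots,b_n)$ have independent coordinates in $[-1,1]$. Let $I$ be countable, let $A:\R^n\to\ell^2(I)$ be linear with $\|Ax\|_2\le\|x\|_2$ for all $x$, and put $X=Ab$ and
\[
U=\inf\Big\{u\ge0:\ \sum_{i\in I}\big(q_{X_i}(u)+q_{-X_i}(u)\big)\le\frac12\Big\}.
\]
Then $U-11\le\E\|X\|_\infty\le U+2$.
\end{proposition}

\begin{proof}
We use the convex Poincar\'e inequality: if $g:\R^n\to\R$ is convex and $1$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{poincare}
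\Var g(b)\le4.
\end{equation}
This is \cite[Theorem~3.17]{BLM}, after rescaling from $[0,1]$ to $[-1,1]$ and smoothing $g$.

Let $v$ be the smallest median of $\|X\|_\infty$. A median is within one standard deviation of the mean, so $|\E\|X\|_\infty-v|\le2$. The union bound gives $v\le U$. It remains to prove $U\le v+9$.

As in Talagrand's work~\cite{Tal}, we consider the distance to a convex set. Let
\[
W=\Big(\sum_{i\in I}(|X_i|-v)_+^2\Big)^{1/2}
\]
be the distance in $\ell^2(I)$ from $Ab$ to $\{x:\|x\|_\infty\le v\}$. It is a convex $1$-Lipschitz function of $b$. Since $\P(W>0)\le\frac12$, the Cauchy--Schwarz inequality gives $(\E W)^2\le\frac12\E W^2$. Hence $\E W^2\le2\Var W\le8$ by~\eqref{poincare}, and
\[
\sum_{i\in I}\P(|X_i|\ge v+5)\le\frac8{25}.
\]
The rows of $A$ have Euclidean norm at most $1$, so Lemma~\ref{reverse} below yields
\[
\sum_{i\in I}\big(q_{X_i}(v+9)+q_{-X_i}(v+9)\big)\le\frac43\cdot\frac8{25}<\frac12.\qedhere
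\]
\end{proof}

\begin{lemma}\label{reverse}
Let $Y=\sum_{k=1}^n x_kb_k$, where the $b_k\in[-1,1]$ are independent and $\sum x_k^2\le1$. Then $q_Y(u+4)\le\frac43\P(Y\ge u)$ for all $u\in\R$.
\end{lemma}

\begin{proof}
We use Cram\'er's change of measure. Put $K(\lambda)=\log\E e^{\lambda Y}$ and $d\P_\lambda=e^{\lambda Y-K(\lambda)}d\P$. Under $\P_\lambda$ the $b_k$ are still independent, so $Y$ has mean $K'(\lambda)$ and variance at most $1$.

If $K'(0)\ge u+2$, then $\P(Y\ge u)\ge\frac34$ by Chebyshev's inequality, while $q_Y\le1$. If $K'<u+2$ on $[0,\infty)$, then $q_Y(u+4)=0$. Otherwise $K'(\lambda)=u+2$ for some $\lambda>0$, and
\[
\frac34\le\P_\lambda(u\le Y\le u+4)\le e^{\lambda(u+4)-K(\lambda)}\,\P(Y\ge u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
We first pass from $\R$ to $\HH$. Fix $t\in\HH$. For $x\in\HH$ let $\eta_x=a_{t+x}\sgn s(x)$ if $1\le t+x\le n$, and $\eta_x=0$ otherwise. For $|\theta|<\frac12$,
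\begin{equation}\label{local}
f(t+\theta)=\frac{\cos\pi\theta}{\pi}\sum_{x\in\HH}\frac{\eta_x}{|x-\theta|}
=\cos(\pi\theta)\Big(f(t)+\frac\theta\pi\sum_{x\in\HH}\frac{\eta_x}{|x|(x-\theta)}\Big).
\end{equation}
We have $x(x-\theta)>0$ and $\sum_{x\in\HH}\frac{\theta}{x(x-\theta)}=\pi\tan\pi\theta$. So, for any coefficients,
\begin{equation}\label{grid}
V_t:=\max_{|\theta|\le1/2}|f(t+\theta)|\le|f(t)|+\max_{k\le n}|a_k|.
\end{equation}

Next we clip the coefficients, a standard device going back to Hoffmann-J\o rgensen (see \cite[Chapter~6]{LT}). By homogeneity assume $2\mu_n=1$. Then $\P(\max_j|a_j|\le1)\ge\frac12$. The events that $k$ is the only index with $|a_k|>1$ are disjoint, so by independence $\mu_n\ge\frac12\sum_k\E(|a_k|;|a_k|>1)$. Thus
\begin{equation}\label{clip}
\sum_{k=1}^n\E|a_k-b_k|\le1.
\end{equation}
As $|s|\le1$, replacing the $a_k$ by the $b_k$ changes $\E\S_n$ by at most $1$.

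By the sampling theorem, $A=(s(t-k))_{t\in\HH,\,1\le k\le n}$ is an isometry of $\R^n$ into $\ell^2(\HH)$. Proposition~\ref{discrete}, together with~\eqref{grid} for the $b_k$, gives $U_n-12\le\E\S_n\le U_n+4$. This is the first claim, and the second follows from it and~\eqref{mu}.
\end{proof}

In the remaining proofs we write $L=\log n$ and $D=\HH\cap[-n,2n+1]$, a set of $3n+1$ points. Times outside this interval will not matter, because
\begin{equation}\label{far}
\sum_{k=1}^n|s(t-k)|\le\frac1\pi\qquad\text{for real }t\notin[-n,2n+1].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{iid}]
Again assume $2\mu_n=1$. Put
\[
\Lambda(y)=\log\E e^{y(b_1-\E b_1)},\quad\psi(y)=\Lambda(y)+\Lambda(-y),\quad J(\lambda)=\frac1\pi\int_0^\lambda\frac{\psi(y)}{y^2}\,dy.
\]
Then $\psi(y)=\log\E e^{y(b_1-b_2)}$ and $J_n=J(L)$. For $y\ge0$ the functions $\Lambda(\pm y)$ are nonnegative and nondecreasing. Also $\psi(y)\le2y$, and $\psi(y)\le y^2$ by Hoeffding's lemma. Hence
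\begin{equation}\label{Jgrowth}
J(\lambda)\le\frac\lambda\pi,\qquad 0\le J(\lambda')-J(\lambda)\le\frac2\pi\log\frac{\lambda'}\lambda\qquad(0<\lambda\le\lambda').
\end{equation}

We first show that $|U_n-J(L)|\le C$. For $t\in\HH$,
\[
K_t(\pm\lambda)=\pm\lambda\,\E b_1\sum_{k=1}^ns(t-k)+\sum_{k=1}^n\Lambda(\pm\lambda s(t-k)).
\]
As $k\in\Z$ moves away from $t$ in either direction, $s(t-k)$ runs through the values $(-1)^j/(\pi(j+\frac12))$, $j\ge0$. By the alternating series bound, the first term has modulus at most $4\lambda/\pi$. In the second, the contributions of $j=2i$ and $j=2i+1$ on one side add up to a number between $\psi(\frac{\lambda}{2\pi(i+1)})$ and $\psi(\frac{\lambda}{\pi(2i+1/2)})$. Comparing with an integral, we get for all $t\in\HH$ and $\lambda>0$
\[
K_t(\pm\lambda)\le\frac{4\lambda}\pi+2\psi\Big(\frac{2\lambda}\pi\Big)+\lambda J\Big(\frac{2\lambda}\pi\Big)\le\lambda\big(J(\lambda)+4\big).
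\]
Take $u=J(L)+8$ in~\eqref{defU}. The terms with $t\notin D$ vanish by~\eqref{far}. Choosing $\lambda=L$ shows that the others sum to at most $2(3n+1)n^{-4}\le\frac12$. So $U_n\le J(L)+8$.

For the lower bound we may assume that $n$ exceeds an absolute constant, since $U_n\ge0$ and $J(L)\le L/\pi$. Then there are at least $n/3$ points $t\in\HH\cap[n/4,3n/4]$, and each has at least $2\lceil L\rceil$ coefficients on either side. For these $t$ and $0<\lambda\le L$, by~\eqref{Jgrowth},
\begin{align*}
K_t(\lambda)&\ge2\int_1^{L}\psi\Big(\frac\lambda{2\pi x}\Big)dx-\frac{4\lambda}\pi\\
&\ge\lambda\Big(J\Big(\frac\lambda{2\pi}\Big)-J(1)-\frac4\pi\Big)\ge\lambda\big(J(\lambda)-3\big).
\end{align*}
Let $u=J(L)-3$. For $0<\lambda\le L$ we obtain
\[
K_t(\lambda)-\lambda u\ge-\frac2\pi\lambda\log\frac L\lambda\ge-\frac L2.
\]
For $\lambda\ge L$, convexity gives $K_t(\lambda)/\lambda\ge K_t(L)/L\ge u$. So the sum in~\eqref{defU} is at least $\frac n3e^{-L/2}>\frac12$, and $U_n\ge J(L)-3$. Theorem~\ref{general} now gives $|\E\S_n-J_n|\le C$.

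It remains to compare $J(L)$ with $T_n$. For $x\ge0$ let $\varrho(x)\in[0,2]$ be the expected range of $\lfloor e^x\rfloor$ independent copies of $b_1$, and put $T=\frac1\pi\int_0^L\varrho(x)\frac{dx}x$. By~\eqref{clip}, $|\rho_k-\varrho(\log k)|\le2k/n$ for $k\le n$. Moreover $\varrho=0$ on $[0,\log2)$, and
\[
\int_{\log k}^{\log(k+1)}\frac{dx}x=\frac1{k\log k}+O(k^{-2})\qquad(k\ge2).
\]
Therefore $|T-T_n|\le C$.

Let $y\ge1$ and choose $v\in[-1,1]$ with $\P(b_1>v)\le e^{-2y}\le\P(b_1\ge v)$. Then $\E e^{yb_1}\le e^{yv}+e^{-y}\le2e^{yv}$. The maximum of $k=\lfloor e^{3y}\rfloor$ copies of $b_1$ is less than $v$ with probability at most $\exp(-ke^{-2y})\le e^{-y}$, so its mean is at least $v-2e^{-y}$. Adding the same estimates for $-b_1$ gives $\psi(y)/y\le\varrho(3y)+C/y$. Integrating against $dy/y$ over $[1,L]$, we find
\begin{equation}\label{JT}
J(L)\le T+C.
\end{equation}

Conversely, let $0<x\le L$, $k=\lfloor e^x\rfloor$ and $y>0$. Jensen's inequality gives
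\[
e^{y\varrho(x)}\le\sum_{i,j\le k}\E e^{y(b_i-b_j)}\le e^{2x+\psi(y)},\qquad\text{so}\qquad\varrho(x)\le\frac{\psi(y)}y+\frac{2x}y.
\]
We use this with $y=\delta^{-1}L(x/L)^{1-\delta}$, where $\delta=1/(2+T)$. Then $dy/y=(1-\delta)\,dx/x$ and $\int_0^L\frac xy\frac{dx}x=1$. Integration and~\eqref{Jgrowth} give
\[
(1-\delta)T\le J(L/\delta)+1\le J(L)+\frac2\pi\log(2+T)+1.
\]
Since $\delta T\le1$, this and~\eqref{JT} prove~\eqref{Tbound}. The last two claims follow from~\eqref{Tbound} and~\eqref{mu}, because $\log(2+x)=o(x)$ as $x\to\infty$.
\end{proof}

For Theorem~\ref{signs} we need three more lemmas. They treat one half-integer, two half-integers, and the times in between. From now on $\{a_k\}_{k\in\Z}$ are independent random signs, and $f$ still involves only $a_1,\ldots,a_n$. The variables
\[
X_t=\sum_{k\in\Z}a_ks(t-k),\qquad t\in\HH,
\]
have a common symmetric law. For $w\ge1$ we put
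\[
\lambda=\frac{\pi w}2,\qquad u=u(w)=\frac2\pi(\log w+\kappa),\qquad y_x=\frac w{2|x|}\quad(x\in\HH),
\]
and, with $h=\log\cosh$,
\[
\Phi(w)=\log\E e^{\lambda X_t}=\sum_{x\in\HH}h(y_x).
\]
The first lemma is the analogue for our weights of \cite[Theorem~1.1]{IW}. As there, we combine a change of measure with a local limit theorem.

\begin{lemma}\label{one}
As $w\to\infty$,
\begin{equation}\label{Phi}
\Phi(w)=w(\log w+\kappa-1)+O(1/w)=\lambda u-w+O(1/w),
\end{equation}
and $\P(X_t>u)\sim e^{-w}/\sqrt{2\pi w}$.
\end{lemma}

\begin{proof}
The function $g(x)=h(1/x)-\frac1x+\frac1{1+x}$ extends smoothly to $[0,\infty)$, and $g$ and $g''$ are integrable. With $\nu=w/2$, the midpoint rule and the expansion of the digamma function give
\begin{align*}
\frac{\Phi(w)}2&=\sum_{j\ge0}g\Big(\frac{j+\frac12}\nu\Big)+\nu\sum_{j\ge0}\Big(\frac1{j+\frac12}-\frac1{j+\frac12+\nu}\Big)\\
&=\nu\int_0^\infty g(x)\,dx+\nu(\log\nu+\gamma+\log4)+O(1/\nu).
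\end{align*}
Substituting $y=1/x$ and integrating by parts twice, we reach a classical integral~\cite[4.371]{GR}:
\[
\int_0^\infty\Big(\frac{h(y)}{y^2}-\frac1{1+y}\Big)dy=-1-\int_0^\infty\frac{\log y}{\cosh^2y}\,dy=-1+\gamma+\log\frac4\pi.
\]
This proves~\eqref{Phi}.

Let $d\P_\lambda=e^{\lambda X_t-\Phi(w)}d\P$ and $Z=\lambda(X_t-u)/\sqrt w$. By~\eqref{Phi}, for each real $z$,
\[
\log\E_\lambda e^{zZ}=\Phi(w+z\sqrt w)-\Phi(w)-z\sqrt w(\log w+\kappa)\to z^2/2.
\]
So under $\P_\lambda$ the law of $Z$ tends to the standard normal law.

Under $\P_\lambda$ we have $\lambda X_t=\sum_xy_x\epsilon_x$, with independent signs $\epsilon_x$ of mean $\tanh y_x$, and $|\E_\lambda e^{i\theta\epsilon_x}|^2=1-\sin^2\theta/\cosh^2y_x$. For $\xi\in\R$ and $|x|\ge B:=\max(w,|\xi|\sqrt w)$, both $y_x$ and $|\xi|y_x/\sqrt w$ are at most $\frac12$. Keeping only these factors,
\[
|\E_\lambda e^{i\xi Z}|\le\exp\Big(-c\,\xi^2w\sum_{|x|\ge B}x^{-2}\Big)\le e^{-c\min(\xi^2,|\xi|)}.
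\]
By Fourier inversion and dominated convergence, $Z$ has a density $p_w$ under $\P_\lambda$ that tends uniformly to the normal density. Therefore
\[
\P(X_t>u)=e^{\Phi(w)-\lambda u}\int_0^\infty e^{-z\sqrt w}p_w(z)\,dz\sim\frac{e^{-w}}{\sqrt{2\pi w}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{two}
For all large $w$ and all $t<t'$ in $\HH$,
\[
\P(|X_t|>u,\ |X_{t'}|>u)\le Ce^{-(1+c)w}.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $\P(X_t+\sigma X_{t'}>2u)$ for $\sigma=\pm1$. After multiplication by a common sign, the numbers $\lambda s(t-k)$ and $\sigma\lambda s(t'-k)$ become
\[
\alpha_k=\frac w{2(t-k)},\qquad\beta_k=\frac{\sigma'w}{2(t'-k)},
\]
where $\sigma'=\pm1$ does not depend on $k$. Put
\[
\Delta_k=\frac{h(\alpha_k)+h(\beta_k)}2-h\Big(\frac{\alpha_k+\beta_k}2\Big)\ge0.
\]
Chernoff's bound with parameter $\lambda/2$ gives
\[
\P(X_t+\sigma X_{t'}>2u)\le\exp\Big(\Phi(w)-\lambda u-\sum_k\Delta_k\Big).
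\]
By~\eqref{Phi} we need only show $\sum_k\Delta_k\ge cw$. Let $l=t'-t$.

Suppose that $\sigma'=-1$ or $l\ge w/2$. There are at least $w-1$ integers $k$ with $w\le t-k\le2w$. For these, $\frac14\le\alpha_k\le\frac12$ and $-\frac12\le\beta_k\le\frac45\alpha_k$. Since $h''\ge c$ on $[-\frac12,\frac12]$, each of them has $\Delta_k\ge c$.

Suppose that $\sigma'=1$ and $l<w/2$. For the $l$ integers between $t$ and $t'$, the numbers $\alpha_k$ and $\beta_k$ have opposite signs and moduli at least $w/(2l)$. From $|y|-\log2\le h(y)\le|y|$ we get $\Delta_k\ge w/(2l)-\log2$. These terms sum to at least $(1-\log2)w/2$.
\end{proof}

The error in~\eqref{grid} is far larger than the fluctuations of $\S_n$. The next lemma removes it. Near a high value all terms of $f(t)$ are likely to have the same sign, and this keeps the local maximum $V_t$ very close to $|f(t)|$.

\begin{lemma}\label{between}
For all large $w$, all $n$ and all $t\in\HH$,
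\[
\P\big(V_t>u,\ |f(t)|\le u-w^{-4/3}\big)\le Cw^{2/3}\exp\big(-w-\tfrac14w^{1/3}\big).
\]
\end{lemma}

\begin{proof}
On this event $|f(t)|>u-1$ by~\eqref{grid}. At the cost of a factor $2$ we may assume $f(t)>u-1$. With $\eta_x$ as in~\eqref{local}, let $R=\min\{|x|:\eta_x\ne1\}\ge\frac12$. In the last sum of~\eqref{local} substitute
\[
\frac1{x-\theta}=\frac1x+\frac\theta{x(x-\theta)}.
\]
In the first resulting sum the terms with $|x|<R$ cancel in pairs. As $\sum_{|x|\ge R}x^{-2}\le6/R$, it contributes at most $2|\theta|/R$ to $|f(t+\theta)|$. The second contributes at most $\theta^2\sum_xx^{-2}=\pi^2\theta^2$, because $\cos\pi\theta\le\pi|x-\theta|$. Since $\cos\pi\theta\le1-4\theta^2$ for $|\theta|\le\frac12$,
\[
|f(t+\theta)|\le f(t)-\big(4f(t)-\pi^2\big)\theta^2+\frac{2|\theta|}R\le f(t)+\frac1{4\pi R^2}
\]
once $4(u-1)-\pi^2\ge4\pi$. It follows that $R\le w^{2/3}$ and $f(t)>u-\frac1{2\pi R}$. So for some $x$ with $|x|\le w^{2/3}$ we have
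\[
\eta_x\ne1\qquad\text{and}\qquad\lambda f(t)>\lambda u-y_x/2.
\]
Fix $x$. Recall that $\lambda f(t)=\sum_{x'}y_{x'}\eta_{x'}$, where $\E e^{y_{x'}\eta_{x'}}\le\cosh y_{x'}$, and note that
\[
\E(e^{y_x\eta_x};\,\eta_x\ne1)\le1\le2e^{-y_x}\cosh y_x.
\]
By Markov's inequality the event belonging to $x$ has probability at most $2e^{\Phi(w)-\lambda u-y_x/2}$. We use~\eqref{Phi} and $y_x\ge\frac12w^{1/3}$, and sum over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{signs}]
All estimates below are uniform in $|z|\le3\log L$. We have $\{G_n\le z\}=\{\S_n\le u\}$ with $u=u(w)$ and
\[
w=L\exp\Big(\frac{z-\frac12\log(\pi L/2)}L\Big)=L-\frac12\log\frac{\pi L}2+z+o(1).
\]
For this $w$ we have $2e^{-w}/\sqrt{2\pi w}\sim e^{-z}/n$.

Let $r=\lceil L^6\rceil$ and $D_0=\{t\in\HH:r<t<n+1-r\}$. For $t\in D_0$ put
\[
Y_t=\sum_{|k-t|<r}a_ks(t-k).
\]
For $t\in\HH$ we have $\sum_{|k-t|>r}s(t-k)^2\le1/r$. By Hoeffding's inequality, the sum of $a_ks(t-k)$ over any fixed set of such $k$ exceeds $L^{-2}$ in modulus with probability at most $2e^{-L^2/2}$. Hence, outside an event of probability $O(ne^{-L^2/2})$,
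\begin{equation}\label{trunc}
\begin{gathered}
|f(t)-Y_t|\le L^{-2}\quad\text{and}\quad|X_t-Y_t|\le L^{-2}\qquad(t\in D_0),\\
|f(t)|\le L^{-2}\qquad(t\in D\setminus[-r,n+1+r]).
\end{gathered}
\end{equation}

Let $|u'-u|\le2w^{-4/3}$. Then $u'\pm L^{-2}=u(w+o(1))$. So~\eqref{trunc} and Lemmas~\ref{one} and~\ref{two} show that the events $E_t=\{|Y_t|>u'\}$, $t\in D_0$, satisfy
\[
\P(E_t)\sim e^{-z}/n,\qquad\P(E_t\cap E_{t'})\le Cn^{-1-c}\quad(t\ne t').
\]
Each $E_t$ is independent of the family $\{E_{t'}:|t'-t|\ge2r\}$. In this situation the Chen--Stein bound \cite[Theorem~1]{AGG} states that the probability that no $E_t$ occurs differs from $\exp(-\sum_t\P(E_t))$ by at most
\[
\sum_{|t-t'|<2r}\P(E_t)\P(E_{t'})+\sum_{0<|t-t'|<2r}\P(E_t\cap E_{t'}).
\]
Each sum has $O(nr)$ terms and $|D_0|\sim n$, so
\begin{equation}\label{poisson}
\P\Big(\max_{t\in D_0}|Y_t|\le u'\Big)=\exp\big(-e^{-z+o(1)}\big)+O(n^{-c}).
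\end{equation}

If~\eqref{trunc} holds and $\S_n\le u$, then $\max_{D_0}|Y_t|\le u+L^{-2}$. Conversely, suppose that~\eqref{trunc} holds and $\max_{D_0}|Y_t|\le u-2w^{-4/3}$. Then $|f(t)|\le u-w^{-4/3}$ at all points of $D$ covered by~\eqref{trunc}. There are $O(r)$ other points in $D$. At each of them the Laplace transform of $f(t)$ is at most that of $X_t$, so~\eqref{Phi} gives
\[
\P\big(|f(t)|>u-w^{-4/3}\big)\le\P\big(|f(t)|>u(L/2)\big)\le Cn^{-1/2}.
\]
By Lemma~\ref{between} and~\eqref{far} we conclude that $\S_n\le u$, except on an event of probability at most
\[
Crn^{-1/2}+Cnw^{2/3}\exp\big(-w-\tfrac14w^{1/3}\big)=O(L^{-3}).
\]
Here we used $ne^{-w}\le L^4$. Applying~\eqref{poisson} at the two levels $u+L^{-2}$ and $u-2w^{-4/3}$ gives
\begin{equation}\label{final}
\P(G_n\le z)=\exp\big(-e^{-z+o(1)}\big)+O(L^{-3}),\qquad|z|\le3\log L.
\end{equation}
This proves the limit law. For the mean, write
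\[
\E G_n=\int_0^\infty\P(G_n>z)\,dz-\int_{-\infty}^0\P(G_n\le z)\,dz.
\]
The triangle inequality gives $\S_n\le CL$, so both integrands vanish for $|z|>CL^2$. For $|z|\ge3\log L$ they are $O(L^{-3})$, by monotonicity and~\eqref{final}. This range therefore contributes $O(1/L)$. By~\eqref{final} and dominated convergence, the rest tends to the mean of the Gumbel law, which is $\gamma$.
\end{proof}

\bigskip

One question is left open by these arguments. Theorem~\ref{iid} gives the leading term of $\E\S_n$ for every non-constant bounded law, but we have found the fluctuations only for signs. The proof of Lemma~\ref{between} uses that the coefficients near a peak take exactly their extreme values, and this fails for uniformly distributed quantization errors. Does $\S_n$ have Gumbel fluctuations of size $1/\log n$ for every non-constant bounded law?

\end{document}
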